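\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\Reach}{\mathcal R}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathtt{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_{[T]}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{The Minimax Regret of Online Control with Adversarial Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax regret of controlling a known linear system with adversarial disturbances and convex costs against $(\kappa,\gamma)$-strongly stable linear controllers. Beyond an explicit initial horizon, the rate is simultaneously tight in the horizon $T$, in $\kappa$ and $\gamma$, and in the state and input dimensions $d_x$ and $d_u$. It stops growing with $d_x$ once $d_x$ exceeds $d_u/\gamma$, and it is attained by an efficient gradient method. For fixed $\kappa$ we also find the optimal dependence on the recovery cost of the system, which answers a question of Xu (2026).
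\end{abstract}

\section{Introduction}

We ask how much a controller must lose by not knowing its disturbances and costs in advance. The system is linear and known,
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\reals^{d_x},\quad u_t\in\reals^{d_u}.
\end{equation}
In each round an adversary picks a disturbance $w_t$ of norm at most $W$ and a convex cost $c_t(x_t,u_t)$. The benchmark is the best $(\kappa,\gamma)$-strongly stable linear controller in hindsight. For costs whose gradients grow at rate $G$, Agarwal, Bullins, Hazan, Kakade and Singh \cite{abhks} gave an efficient algorithm with regret $\tilde O(GW^2\sqrt T)$. This notation hides logarithms and a polynomial in $1/\gamma$, $\kappa$, $\|B\|$ and the dimension.

Since $\sqrt T$ is already the rate without dynamics, the hidden polynomial carries the whole effect of the dynamics. It has been reduced several times \cite{kdk,bbdh,xu}, but two challenges have remained.

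{\bf Challenge 1.} The known bounds grow with the state dimension, even for a system with few actuators. The best of them, due to Xu \cite{xu}, is $O(\gamma^{-1}\sqrt{d_xT})$ for Lipschitz costs.

{\bf Challenge 2.} A learner that changes its policy has to steer the state onto a new trajectory. Xu's rate treats this \emph{recovery cost} as a constant, although it can be of order $\kappa^3/\gamma$. The sharp dependence on dimension and recovery is left open in \cite{xu}.

\paragraph{Our contributions.}
We resolve both. In the setting of \cite{abhks}, the minimax regret is
\begin{equation}\label{eq:headline}
\Theta\left(\frac{GW^2\kappa^5}{\gamma^{5/2}}\sqrt{\Big(\kappa^2\min\{d_x,d_u\}+\min\{d_x,d_u/\gamma\}\Big)\,T}\right),
\end{equation}
where $\Theta$ hides universal constants only. This holds for $\kappa\ge4$, $\gamma\le1/4$, $d_x\ge7$, $d_u\ge2$, and $T$ above the threshold \eqref{eq:T0}. More specifically:
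\begin{enumerate}
\item We give an efficient algorithm that attains \eqref{eq:headline} (Theorem~\ref{thm:main}). Its regret is bounded uniformly in $d_x$, $\|A\|$ and $\|B\|$. It needs one subgradient per round, and it does not need a strongly stable controller as input.
\item We prove a matching lower bound for all algorithms (Theorem~\ref{thm:lower}). For fixed $\kappa$ and $d_u$, the optimal rate is thus $\gamma^{-5/2}\sqrt T$ in bounded state dimension and $\gamma^{-3}\sqrt T$ in unrestricted state dimension.
\item For fixed $\kappa$, $L$-Lipschitz costs, and systems with recovery cost at most $\bar\nu\ge 6\kappa^3$, the minimax regret is
\[
\Theta\left(\frac{LW}{\gamma}\sqrt{\mu\,\min\{d_x,\mu d_u\}\,T}\right),\qquad \mu=\min\{\bar\nu,1/\gamma\}.
\]
When the recovery cost is constant, this replaces $d_x$ in Xu's bound by $\min\{d_x,d_u\}$.
\end{enumerate}
The upper bound combines online gradient descent with a change of input coordinates given by a Riccati equation. The lower bound runs many independent learning problems through each actuator, at different frequencies.

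\section{Related Work}

\paragraph{Online Control with Convex Costs:} Strong stability was introduced in \cite{cohen}. From \cite{abhks} we take disturbance-action policies and the comparison of the true trajectory with an idealized one. Kumar, Dean and Kleinberg \cite{kdk} removed the logarithms from the bound of \cite{abhks} and lowered the polynomial. They used exponentially weighted norms, as we do. Brahmbhatt et al.\ \cite{bbdh} evaluate the bound of \cite{abhks} as $\tilde O(\gamma^{-5.5}\sqrt T)$. They obtain $\tilde O(\gamma^{-4}\sqrt T)$ against diagonalizable closed loops with nonnegative eigenvalues. Their running time is polylogarithmic in $1/\gamma$, whereas ours is linear.

The closest work is that of Xu \cite{xu}, who reduces control to learning with switching costs. That paper proves the rate quoted above, with a lower bound on a scalar system, and our notion of recovery cost comes from it. For a scalar storage system with constrained actions and a different benchmark, Asgari and Neely \cite{an} found a minimax regret proportional to the power $3/2$ of the retention time. The same exponent appears here for Lipschitz costs in bounded dimension.

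\paragraph{Online Learning with Memory:} Slowly moving iterates are the standard way to handle losses with memory \cite{ahm}. Lower bounds that draw one random sign per block of rounds appear in \cite{at,kdk}, and we use this device. The additional difficulty in control is that the learner's inputs are unrestricted, while the benchmark must be a static, strongly stable feedback.

\paragraph{Linear Quadratic Control:} Exponentially weighted LQR is due to Anderson and Moore \cite{am}. The isometry it gives us is the classical normalized coprime factorization \cite{zdg}. Foster and Simchowitz \cite{fs} used the Riccati solution to obtain polylogarithmic regret for known quadratic costs. In the present paper the quadratic problem is unrelated to the costs, and serves only to choose the geometry of gradient descent.

\section{Problem Setting}

\subsection{Interaction Model}
The learner knows $A$ and $B$, and $x_1=0$. In round $t=1,\dots,T$, where $T\ge2$, it sees $x_t$ and picks $u_t$. It pays $c_t(z_t)$, where $z_t=(x_t,u_t)$, and then $c_t$ is revealed and the state moves by \eqref{eq:lds}. We write $J_T(\mathcal A)$ for the total cost of an algorithm $\mathcal A$. The controller $u=-Kx$, run on the same disturbances and costs, has trajectory $z^K$ and total cost $J_T(K)$. Our upper bound holds for every realized sequence, and our lower bound uses an oblivious adversary.

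\subsection{Assumptions}

\begin{assumption}\label{a:w}
The disturbances satisfy $\|w_t\|\le W$.
\end{assumption}

\begin{assumption}\label{a:c}
Each $c_t$ is convex, and its subgradients at $z$ have norm at most $L+G\|z\|$.
\end{assumption}

The case $G=0$ is that of Lipschitz costs. In \cite{abhks}, both partial gradients are at most $GD'$ whenever $\|x\|,\|u\|\le D'$. This gives Assumption~\ref{a:c} with constants $(0,\sqrt2G)$. If that condition is imposed only for $D'\ge D_0$, the constants are $(\sqrt2GD_0,\sqrt2G)$.

\begin{definition}[\cite{cohen,abhks}]
A matrix $K$ is $(\kappa,\gamma)$-strongly stable if $A-BK=Q\Lambda Q^{-1}$ with $\|\Lambda\|\le1-\gamma$ and $\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$.
\end{definition}

Let $\K$ be the set of these matrices, assumed nonempty. Then $\kappa\ge1$. Decreasing $\gamma$ only enlarges $\K$, so we take $\gamma\le1/2$. The upper bound uses strong stability only through
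\begin{equation}\label{eq:decay}
\|K\|\le\kappa,\qquad\|(A-BK)^i\|\le\kappa^2(1-\gamma)^i .
\end{equation}

A \emph{free trajectory from $x$} is a sequence $z_i=(x_i,u_i)$, $i\ge1$, with $x_1=x$ and $x_{i+1}=Ax_i+Bu_i$. The reachable subspace $\Reach$ is the smallest $A$-invariant subspace containing the range of $B$.

\begin{definition}[Recovery Cost, after \cite{xu}]
The recovery cost $\nu$ is the least number $\nu\ge1$ such that from every $x\in\Reach$ there is a free trajectory with $\sum_i\|z_i\|\le\nu\|x\|$.
\end{definition}

By \eqref{eq:decay} we have $\nu\le\sqrt2\kappa^3/\gamma$, so this definition imposes no further assumption.

\subsection{Regret Formulation}
We study
\[
\Reg=J_T(\mathcal A)-\min_{K\in\K}J_T(K).
\]
The \emph{minimax regret} of a class of systems is the supremum, over the class, of the best worst-case expected regret of an algorithm that knows the system. Our bounds are stated in terms of
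\[
D=\frac{\kappa^3W}{\gamma},\qquad \bar L=L+GD,\qquad d(\mu)=\min\{d_x,d_u\}+\frac{\min\{d_x,\mu d_u\}}{\kappa^2}.
\]
Note that $\|z^K_t\|\le\sqrt2D$ for all $K\in\K$.

\subsection{Proof Techniques and Overview}

\paragraph{Choice of Coordinates:} Bounding the parameters of a policy and their effect on the state separately pays for the gain of the system twice. We choose coordinates in which the map from parameters to closed-loop responses is an isometry (Lemma~\ref{l:energy}). In these coordinates the system forgets its inputs in $O(\mu)$ steps, where $\mu=\min\{\nu,1/\gamma\}$ (Lemma~\ref{l:forget}).

\paragraph{Effective Dimension:} In $\mu$ steps the inputs can change a response matrix only by rank $\mu d_u$. An orthogonality argument turns this into a bound on the norm of the comparator (Lemma~\ref{l:suff}).

\paragraph{Hard Instances:} Each actuator feeds a cyclic shift register, and a static controller can choose a separate sign for each frequency of the register. The costs telescope to a sum of random signs, each multiplying a state that was fixed before the sign was revealed.

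\subsection{Roadmap}
Section~\ref{s:prelim} sets up the coordinates and the policy class. Section~\ref{s:main} gives the algorithm and the upper bound, followed by the lemmas used in its proof. Section~\ref{s:lower} does the same for the lower bound and deduces the minimax rates.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
The letters $c,C$ denote positive universal constants that may change from line to line. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We put $w_t=0$ for $t\le0$, and
\[
\rho=\sqrt{1-\gamma},\qquad\omega=W/\sqrt\gamma,\qquad r=\kappa^3\sqrt{2/\gamma}.
\]
For a sequence $a=(a_i)_{i\ge1}$ of vectors or matrices and $0<\theta<1$, let
\[
|a|_\theta^2=\sum_{i\ge1}\theta^{-2(i-1)}\|a_i\|_F^2,\qquad\tn a^2=\sum_{t=1}^T\|a_t\|_F^2 .
\]
The Cauchy--Schwarz inequality gives
\begin{align}
&\sum_{i\ge k}\|a_i\|_F\le\frac{\theta^{k-1}}{\sqrt{1-\theta^2}}\,|a|_\theta,\label{eq:tail}\\
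&a_t=\sum_{s=1}^{t-1}e^{(s)}_{t-s}\ \text{ for all }t\le T\quad\Longrightarrow\quad\tn a^2\le\frac1{1-\theta^2}\sum_{s=1}^T|e^{(s)}|_\theta^2.\label{eq:super}
\end{align}

\subsection{A Normalized Disturbance-Action Policy Class}
By \eqref{eq:decay}, the pair $(A/\rho,B/\rho)$ is stabilizable. We use the standard solution of its LQR problem with identity weights \cite{lr}. There is a matrix $P\succeq I$ such that $\|x\|_P^2=x^\top Px$ is the minimum of $|z|_\rho^2$ over free trajectories from $x$. It satisfies the Riccati equation
\[
\|x\|_P^2=\min_u\big\{\|x\|^2+\|u\|^2+\rho^{-2}\|Ax+Bu\|_P^2\big\}.
\]
Let $S=I+\rho^{-2}B^\top PB$ and $K_0=\rho^{-2}S^{-1}B^\top PA$. We call $v=S^{1/2}(u+K_0x)$ the \emph{normalized input} of $z=(x,u)$. Completing the square gives
\begin{equation}\label{eq:square}
\|z\|^2+\rho^{-2}\|Ax+Bu\|_P^2=\|x\|_P^2+\|v\|^2 .
\end{equation}
These facts extend to complex vectors by taking real and imaginary parts.

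\begin{definition}[Normalized Policy]
Let $M\in\reals^{Hd_u\times d_x}$ be the vertical stack of blocks $M^{[1]},\dots,M^{[H]}\in\reals^{d_u\times d_x}$. The policy $M$ plays
\[
u_t=-K_0x_t+S^{-1/2}v_t(M),\qquad v_t(M)=\sum_{i=1}^H\rho^{i-1}M^{[i]}w_{t-i}.
\]
\end{definition}

\subsection{Evolution of State}
Let $\Gamma v$ be the free trajectory from $0$ with normalized inputs $v=(v_i)_{i\ge1}$. The map $\Gamma$ is linear, causal and time-invariant. It acts on sequences of matrices column by column. If $z^0$ is the trajectory of \eqref{eq:lds} under $K_0$, then the trajectory of \eqref{eq:lds} with normalized inputs $v$ is $z^0+\Gamma v$.

\begin{lemma}\label{l:energy}
A free trajectory $z$ from $x$ with normalized inputs $v$ satisfies $|z|_\rho^2=\|x\|_P^2+|v|_\rho^2$. Moreover, $\tn{\Gamma v}\le\tn v$, and $|\Gamma v|_\theta\le|v|_\theta$ for $\rho\le\theta<1$.
\end{lemma}
\begin{proof}
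Summing \eqref{eq:square} with weights $\rho^{-2(i-1)}$ gives
\[
\sum_{i\le n}\rho^{-2(i-1)}\|z_i\|^2+\rho^{-2n}\|x_{n+1}\|_P^2=\|x\|_P^2+\sum_{i\le n}\rho^{-2(i-1)}\|v_i\|^2 .
\]
If $|z|_\rho$ is infinite, so is $|v|_\rho$. Otherwise the boundary term tends to zero. For the other claims, replace $\rho^{-2}$ in \eqref{eq:square} by the smaller number $1$ or $\theta^{-2}$, and sum the resulting inequality in the same way.
\end{proof}

\subsection{Idealized Setting}

\begin{definition}[Ideal Trajectory and Loss]
The ideal trajectory $y(M)=z^0+\Gamma v(M)$ is the one obtained by using $M$ in every round. Given a subgradient $g_t$ of $c_t$ at the point $z_t$ actually played, the ideal loss is the affine function $f_t(M)=\ip{g_t}{y_t(M)}$.
\end{definition}

\begin{lemma}\label{l:lip}
Both $\|v_t(M)\|$ and $\|y_t(M)-z^0_t\|$ are at most $\omega\|M\|_F$. Hence $\|\nabla f_t\|_F\le\omega\|g_t\|$.
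\end{lemma}
\begin{proof}
Let $N_i=\rho^{i-1}M^{[i]}$ for $i\le H$, and $N_i=0$ for $i>H$. The two vectors are $\sum_iN_iw_{t-i}$ and $\sum_i(\Gamma N)_iw_{t-i}$. By Lemma~\ref{l:energy}, $|\Gamma N|_\rho=|N|_\rho=\|M\|_F$. Now apply \eqref{eq:tail} with $k=1$.
\end{proof}

\subsection{Online Gradient Descent}
We use the following standard guarantee \cite{zinkevich}. Let $\M$ be closed and convex, let $M_1=0\in\M$, and let $M_{t+1}$ be the Euclidean projection of $M_t-\eta\nabla f_t$ onto $\M$, where the $f_t$ are affine. Then $\|M_{t+1}-M_t\|_F\le\eta\|\nabla f_t\|_F$, and for all $M\in\M$,
\begin{equation}\label{eq:ogd}
\sum_{t=1}^T\big(f_t(M_t)-f_t(M)\big)\le\frac{\|M\|_F^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|\nabla f_t\|_F^2 .
\end{equation}

\section{Algorithm \& Main Result}\label{s:main}

Algorithm~\ref{alg} runs gradient descent on the ideal losses over a single operator-norm ball. Throughout this section $\mu$ is any number with
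\[
\min\{\nu,1/\gamma\}\le\mu\le1/\gamma .
\]
It affects only the step size, and $\mu=1/\gamma$ is always a valid choice. We write $z_t$ for the trajectory of the algorithm and $\delta_t=M_t-M_{t+1}$.

\begin{algorithm}[t]
\caption{Normalized Gradient Controller}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A,B,\kappa,\gamma,T$, step size $\eta$.
\STATE Solve the Riccati equation for $P$, and form $S$ and $K_0$.
\STATE Let $H=\lceil\gamma^{-1}\log T\rceil$, $\M=\{M\in\reals^{Hd_u\times d_x}:\|M\|\le r\}$, and $M_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Play $u_t=-K_0x_t+S^{-1/2}v_t(M_t)$.
\STATE Obtain $g_t\in\partial c_t(z_t)$ and $w_t=x_{t+1}-Ax_t-Bu_t$.
\STATE Let $M_{t+1}$ be the Euclidean projection of $M_t-\eta\nabla f_t$ onto $\M$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumptions~\ref{a:w} and~\ref{a:c}, run Algorithm~\ref{alg} with
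\[
\eta=\min\left\{\frac{\kappa^3}{W\bar L}\sqrt{\frac{d(\mu)}{\mu T}},\ \frac{\gamma^2}{4GW^2}\right\},
\]
where the second entry is omitted if $G=0$. Then
\[
\Reg\le C\,\bar LD\sqrt{\mu\,d(\mu)\,T}+C\,\frac{GD^2d(\mu)}{\gamma}.
\]
After the Riccati equation is solved, each round takes $O(\bar d^{\,4}+H\bar d^{\,3})$ arithmetic operations and one singular value decomposition of an $Hd_u\times d_x$ matrix, where $\bar d=\max\{d_x,d_u\}$.
\end{theorem}

\begin{proof}
Lemma~\ref{l:lip} gives $\tn\delta\le\eta\omega\tn g$. By Assumption~\ref{a:c} and Lemma~\ref{l:state},
\[
\tn g\le L\sqrt T+G\tn z\le3\bar L\sqrt T+\frac{2G\eta\omega^2}{\gamma}\tn g .
\]
The last coefficient is at most $1/2$, so $\tn g\le6\bar L\sqrt T$.

Fix $K\in\K$, and take $M_*$ and $R$ from Lemma~\ref{l:suff}. By convexity, $J_T(\mathcal A)-J_T(K)$ is at most
\[
\sum_t\ip{g_t}{z_t-z_t^K}=\sum_t\ip{g_t}{z_t-y_t(M_t)}+\sum_t\big(f_t(M_t)-f_t(M_*)\big)+\sum_t\ip{g_t}{y_t(M_*)-z^K_t}.
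\]
We bound the three sums by Theorem~\ref{thm:approx}, by \eqref{eq:ogd}, and by Lemma~\ref{l:suff}, respectively. This gives
\begin{align*}
J_T(\mathcal A)-J_T(K)&\le150\mu\eta\omega^2\tn g^2+\frac{R^2}{2\eta}+\frac{\eta\omega^2}2\tn g^2+\omega R\tn g\\
&\le C\left(\frac{\mu\eta W^2\bar L^2T}{\gamma}+\frac{\kappa^6d(\mu)}{\gamma\eta}+\bar LD\sqrt{d(\mu)T}\right).
\end{align*}
Substituting $\eta$ and using $\mu\ge1$ proves the regret bound.

For the running time, maintain $Y(E)=\Gamma\big((Ew_s)_{s\ge1}\big)$ for each of the $d_ud_x$ coordinate matrices $E$. This costs $O(\bar d^{\,4})$ per round. The entry of $\nabla f_t$ in block $i$ and position $E$ is $\rho^{i-1}\ip{g_t}{Y_{t-i}(E)}$, with $Y_s=0$ for $s\le0$. The projection clips the singular values at $r$.
\end{proof}

\subsection{Sufficiency of Normalized Policies}
The following lemma is the only place where the dimensions enter the regret.

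\begin{lemma}[Sufficiency]\label{l:suff}
Let $R=C\kappa^3\sqrt{d(\mu)/\gamma}$. For each $K\in\K$ there is an $M_*\in\M$ with $\|M_*\|_F\le R$ and $\tn{z^K-y(M_*)}\le\omega R$.
\end{lemma}

\begin{proof}
Define
\[
\Phi_i=\begin{pmatrix}I\\-K\end{pmatrix}(A-BK)^{i-1},\qquad N_i=S^{1/2}(K_0-K)(A-BK)^{i-1}.
\]
For any vector $w$, the sequence $\Phi w$ is a free trajectory from $w$ with normalized inputs $Nw$. Since $\|\Phi_i\|^2\le2\kappa^6\rho^{4(i-1)}$, Lemma~\ref{l:energy} gives
\begin{equation}\label{eq:op}
\|w\|_P^2+|Nw|_\rho^2=|\Phi w|_\rho^2\le r^2\|w\|^2 .
\end{equation}
Set $M_*^{[i]}=\rho^{1-i}N_i$ for $i\le H$. Then $M_*\in\M$ by \eqref{eq:op}, and $\|M_*\|_F\le|N|_\rho$.

The normalized input of $K$ in round $t$ is $\sum_{i\ge1}N_iw_{t-i}$. By \eqref{eq:tail}, it differs from $v_t(M_*)$ by at most $\omega\rho^H|N|_\rho\le\omega|N|_\rho/\sqrt T$. Lemma~\ref{l:energy} then gives $\tn{z^K-y(M_*)}\le\omega|N|_\rho$. It remains to show that $|N|_\rho\le R$.

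Let $\Delta=\Gamma N$, with state rows $\Delta^x$ and input rows $\Delta^u$. The sequence $\Phi-\Delta$ starts from $I$ and has zero normalized inputs. So Lemma~\ref{l:energy} gives
\[
|\Phi|_\rho^2=\operatorname{tr}P+|N|_\rho^2,\qquad|\Phi-\Delta|_\rho^2=\operatorname{tr}P,\qquad|\Delta|_\rho=|N|_\rho .
\]
Expand the middle identity, and use \eqref{eq:decay} with $1-\gamma=\rho^2$:
\begin{equation}\label{eq:dual}
|N|_\rho^2=\sum_i\rho^{-2(i-1)}\operatorname{tr}(\Phi_i^\top\Delta_i)\le\kappa^2\sum_i\|\Delta_i^x\|_*+\kappa^3\sum_i\|\Delta^u_i\|_* .
\end{equation}
The inequality $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$ and \eqref{eq:tail} yield
\begin{equation}\label{eq:rank1}
\sum_i\|\Delta^u_i\|_*\le\sqrt{\min\{d_x,d_u\}/\gamma}\;|N|_\rho,\qquad\sum_i\|\Delta^x_i\|_*\le\sqrt{d_x/\gamma}\;|N|_\rho .
\end{equation}

We need a second bound on the state rows. Let $h=\lceil\mu\rceil$, and for $j\ge0$ let
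\[
N^{(j)}=(N_{jh+1},\dots,N_{jh+h},0,0,\dots).
\]
Then $\Delta$ is the sum over $j$ of $\Gamma N^{(j)}$ delayed by $jh$ steps. The rows of each $(\Gamma N^{(j)})_i$ lie in the span of the $hd_u$ rows of $N_{jh+1},\dots,N_{jh+h}$, so its rank is at most $hd_u$. Let $\theta^2=1-1/(100\mu)$, and note that $\theta^{-(h-1)}\le2$. By \eqref{eq:tail} and Lemma~\ref{l:forget},
\[
\sum_i\|(\Gamma N^{(j)})_i\|_*\le\sqrt{hd_u}\,\sqrt{100\mu}\,\sqrt2\,|N^{(j)}|_\theta\le C\mu\sqrt{d_u}\,|N^{(j)}|_\rho .
\]
We have $|N|_\rho^2=\sum_j\rho^{-2jh}|N^{(j)}|_\rho^2$. Also $1-\rho^{2h}\ge1-e^{-\gamma\mu}\ge\gamma\mu/2$, because $\gamma\mu\le1$. By Cauchy--Schwarz, $\sum_j|N^{(j)}|_\rho\le\sqrt{2/(\gamma\mu)}\,|N|_\rho$, and so
\begin{equation}\label{eq:rank2}
\sum_i\|\Delta_i^x\|_*\le C\sqrt{\mu d_u/\gamma}\;|N|_\rho .
\end{equation}
Inserting \eqref{eq:rank1} and \eqref{eq:rank2} into \eqref{eq:dual} gives $|N|_\rho\le R$.
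\end{proof}

\subsection{Approximation Theorems}
We next compare the true and ideal trajectories, and bound the size of the true one. Mean-square estimates suffice for both purposes.

\begin{theorem}\label{thm:approx}
We have $\tn{(z_t-y_t(M_t))_t}\le150\,\mu\,\omega\tn\delta$.
\end{theorem}
\begin{proof}
The vector $z_t-y_t(M_t)$ is the output of $\Gamma$ at time $t$ on the inputs
\[
v_l(M_l-M_t)=\sum_{s=l}^{t-1}v_l(\delta_s),\qquad l\le t.
\]
Put $v^{(s)}_l=v_l(\delta_s)\mathbf 1_{l\le s}$ and $e^{(s)}_i=(\Gamma v^{(s)})_{s+i}$. Then $z_t-y_t(M_t)=\sum_{s<t}e^{(s)}_{t-s}$. With $\theta^2=1-1/(100\mu)$, Lemmas~\ref{l:forget} and~\ref{l:lip} give
\[
|e^{(s)}|_\theta^2\le\theta^{2s}|\Gamma v^{(s)}|_\theta^2\le2\sum_{l\le s}\theta^{2(s-l+1)}\omega^2\|\delta_s\|_F^2\le200\mu\,\omega^2\|\delta_s\|_F^2 .
\]
The claim follows from \eqref{eq:super}.
\end{proof}

\begin{lemma}\label{l:state}
We have $\tn z\le3D\sqrt T+(2\omega/\gamma)\tn\delta$.
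\end{lemma}
\begin{proof}
Let $v_t=v_t(M_t)$, and let $\tilde v_t=\sum_i\rho^{i-1}M^{[i]}_{t-i}w_{t-i}$. Here and below $i,k\le\min\{H,t-1\}$. By Lemma~\ref{l:energy},
\[
\tn z\le\tn{z^0}+\tn{\tilde v}+\tn{\tilde v-v}.
\]
Both $z^0$ and $\tilde v$ have the form in \eqref{eq:super}, with one sequence $e^{(s)}$ for each disturbance $w_s$. For $z^0$ we have $|e^{(s)}|_\rho=\|w_s\|_P\le rW$, by \eqref{eq:op}. For $\tilde v$ we have $|e^{(s)}|_\rho=\|M_sw_s\|\le rW$. So each of the first two terms is at most $rW\sqrt{T/\gamma}=D\sqrt{2T}$. Finally, \eqref{eq:tail} gives
\[
\|\tilde v_t-v_t\|=\Big\|\sum_{k\ge1}\sum_{i\ge k}\rho^{i-1}\delta^{[i]}_{t-k}w_{t-i}\Big\|\le\omega\sum_{k\ge1}\rho^{k-1}\|\delta_{t-k}\|_F .
\]
Young's convolution inequality and $1/(1-\rho)\le2/\gamma$ finish the proof.
\end{proof}

\subsection{Bounding the Memory}
The controller $K_0$ is defined without reference to the recovery cost. Nevertheless it forgets its inputs within $O(\mu)$ steps, with a constant prefactor.

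\begin{lemma}\label{l:forget}
Let $\theta^2=1-1/(100\mu)$. Then $|\Gamma v|_\theta\le\sqrt2\,|v|_\theta$ for all $v$.
\end{lemma}
\begin{proof}
If $\mu=1/\gamma$, then $\theta\ge\rho$ and Lemma~\ref{l:energy} applies. Otherwise $\nu\le\mu$. Note that $1-\rho=\gamma/(1+\rho)\le0.6/\mu$.

\emph{Step 1: weighted recovery.} For $x\in\Reach$, let $\zeta$ minimize $\sum_i\|\zeta_i\|$ among free trajectories from $x$. A minimizer exists by a diagonal argument and Fatou's lemma. Its states lie in $\Reach$ and its tails are optimal. Hence $\Sigma_i=\sum_{j\ge i}\|\zeta_j\|$ satisfies $\Sigma_i\le\mu\|\zeta_i\|$ and $\Sigma_1\le\mu\|x\|$. Summation by parts gives
\[
\sum_{i\le n}\rho^{1-i}\|\zeta_i\|\le\Sigma_1+(1-\rho)\sum_{i\le n}\rho^{1-i}\Sigma_i\le\mu\|x\|+0.6\sum_{i\le n}\rho^{1-i}\|\zeta_i\| .
\]
So the left side is at most $2.5\mu\|x\|$. Treating real and imaginary parts separately, each $x$ in the complexification $\Reach_{\mathbb C}$ has a free trajectory $\zeta$ with $\sum_i\rho^{1-i}\|\zeta_i\|\le4\mu\|x\|$.

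\emph{Step 2: a single mode.} Suppose that $z=(x,u)$ satisfies $x\in\Reach_{\mathbb C}$ and $Ax+Bu=\lambda x$, with $|\lambda|\le1$. We claim that
\begin{equation}\label{eq:mode}
\|x\|_P^2\le50\mu\|z\|^2 .
\end{equation}
Let $a=\sqrt{1-1/(2\mu)}$ and $\alpha=a\rho$. Then $1-a\le0.3/\mu$, so $1-\alpha\le1/\mu$. With $\zeta$ from Step 1, substitution shows that
\[
\tilde z_i=\alpha^i\lambda^{i-1}z+(1-\alpha)\sum_{j=0}^{i-1}(\alpha\lambda)^j\zeta_{i-j}
\]
is a free trajectory from $x$. (It is the result of following the mode for a geometric number of steps and then recovering, averaged over that number.) It satisfies
\[
\rho^{1-i}\|\tilde z_i\|\le a^{i-1}\|z\|+\frac1\mu\sum_{j=0}^{i-1}a^j\rho^{1-(i-j)}\|\zeta_{i-j}\| .
\]
Since $\sum_{j\ge0}a^{2j}=2\mu$, Young's inequality gives $\|x\|_P\le|\tilde z|_\rho\le\sqrt{2\mu}\,(\|z\|+4\|x\|)$. This proves \eqref{eq:mode}.

\emph{Step 3: the transfer function.} Suppose that $x\in\Reach_{\mathbb C}$ and $Ax+Bu=\lambda x$, now with $|\lambda|\ge\theta$. Let $v$ be the normalized input of $z=(x,u)$. By \eqref{eq:square},
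\[
\|z\|^2\le(1-|\lambda|^2)\|x\|_P^2+\|v\|^2\le\tfrac12\|z\|^2+\|v\|^2 .
\]
The second inequality is trivial for $|\lambda|\ge1$, and follows from \eqref{eq:mode} otherwise. Taking $v=0$ shows that $A-BK_0$, restricted to $\Reach$, has no eigenvalue of modulus at least $\theta$. So the transfer function of $\Gamma$ is analytic on $|\lambda|\ge\theta$. At $\lambda$ it maps $v$ to exactly such a $z$, so its norm is at most $\sqrt2$. Parseval's identity on the circle $|\lambda|=\theta$ completes the proof.
\end{proof}

\section{A Matching Lower Bound}\label{s:lower}

In this section we assume $\kappa\ge4$, $\gamma\le1/4$, $d_x\ge7$, $d_u\ge2$, and
\begin{equation}\label{eq:T0}
T\ge\frac{C_0}{\gamma}\Big(\min\{d_x,d_u/\gamma\}+\log(\kappa/\gamma)\Big),
\end{equation}
where $C_0$ is a sufficiently large universal constant.

\begin{theorem}\label{thm:lower}
Let $\tau$ be an integer with $1\le\tau\le1/(4\gamma)$. There are a system with $\|A\|\le\kappa^2$, $\|B\|=1$ and $\nu\le6\kappa^3\tau$, a fixed disturbance sequence, and a random sequence of smooth costs, satisfying Assumptions~\ref{a:w} and~\ref{a:c}, on which every algorithm has
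\[
\E\,\Reg\ge c\,\bar LD\sqrt{\tau\,d(\tau)\,T}.
\]
For $L=0$, the costs also satisfy the gradient condition of \cite{abhks} with the same $G$ at every radius.
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Over all systems with $\K\neq\emptyset$, the minimax regret is $\Theta\big(\bar LD\sqrt{d(1/\gamma)\,T/\gamma}\big)$, with universal constants. For $L=0$ this is \eqref{eq:headline}.
\item[(b)] Let $\bar\nu\ge6\kappa^3$ and $\mu=\min\{\bar\nu,1/\gamma\}$, and suppose that $G=0$ or $T\ge d_u/\gamma^2$. Over those systems that also have $\nu\le\bar\nu$, the minimax regret is
\[
\Big(L+\frac{GW}\gamma\Big)\frac W\gamma\sqrt{\mu\min\{d_x,\mu d_u\}\,T},
\]
up to factors polynomial in $\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:main}, the second term is at most a constant times the first if $G=0$ or $T\ge d(\mu)/(2\mu\gamma^2)$. In (a) we take $\mu=1/\gamma$, and this follows from \eqref{eq:T0}. In (b) it follows from $d(\mu)\le2\mu d_u$.

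For the lower bounds, use Theorem~\ref{thm:lower}. In (a) take $\tau=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$. In (b) take $\tau=\lfloor\min\{\bar\nu/(6\kappa^3),1/(4\gamma)\}\rfloor\ge\mu/(12\kappa^3)$.
\end{proof}

\subsection{The Hard Systems}
Let $k=\kappa/4\ge1$ and $\beta=1-1/(2\tau)$. Let $\bar n=\lfloor(d_x-3)/4\rfloor\ge d_x/10$ and $m=\min\{d_u-1,\bar n\}$. The construction has two variants, one for each term of $d(\tau)$.
\begin{itemize}
\item The \emph{input variant} has $n=1$, so that $mn\ge\min\{d_x,d_u\}/10$.
\item The \emph{state variant} has $n=\min\{\tau,\lfloor\bar n/m\rfloor\}$, so that $mn\ge\min\{d_x,\tau d_u\}/20$.
\end{itemize}
Let $U$ be a permutation matrix on $\reals^{mn}$ with $m$ cycles of length $n$. Let the columns of $J\in\reals^{mn\times m}$ be coordinate vectors, one from each cycle. Then
\begin{equation}\label{eq:cycle}
\text{for any $n$ consecutive integers $i$, the $U^iJJ^\top U^{-i}$ are orthogonal projections with sum $I$.}
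\end{equation}

The state consists of $a,p,q\in\reals^{mn}$, $b\in\reals^m$, and three scalars $\xi,\xi',\xi''$. The input consists of $u'\in\reals^m$ and a scalar $u''$. These fit within the dimensions $d_x$ and $d_u$, and all remaining entries of $A$, $B$ and $w_t$ are zero. The dynamics are
\begin{align*}
a_{t+1}&=(1-\gamma)Ua_t+w^a_t, & \xi_{t+1}&=(1-\gamma)\xi_t+W/2,\\
b_{t+1}&=u'_t+Fx_t, & \xi'_{t+1}&=k^2\xi_t,\\
p_{t+1}&=\beta U(p_t+k^2Jb_t), & \xi''_{t+1}&=u''_t+k\xi'_t,\\
q_{t+1}&=\beta U\big(q_t+p_t/(8\tau)\big).
\end{align*}
The disturbance consists of $w_t^a$ and the constant $W/2$. To define $F$, let
\begin{equation}\label{eq:o}
o_t=\tau(1-\beta^2)q_t-\beta^2p_t/8=\tau\big(q_t-\beta U^{-1}q_{t+1}\big).
\end{equation}
The map $x_t\mapsto o_t$ is linear, with norm at most $2$. We set $Fx_t=k\,o_t$ in the input variant, and $F=0$ in the state variant. In both cases $\|B\|=1$ and $\|A\|\le5k^2\le\kappa^2$.

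Since $U$ is orthogonal, $\reals^{mn}$ is an orthogonal sum of $d'$ invariant subspaces of dimension one or two, where $mn/2\le d'\le mn$. Let $\Pi_j$ be the projection onto the $j$th subspace, and let $\varphi_j$ be a unit vector in it. For $\sigma\in\{\pm1\}^{d'}$, the matrix $\Pi_\sigma=\sum_j\sigma_j\Pi_j$ has norm one and commutes with $U$. Define the controller $K_\sigma$ by
\[
u'=-Fx+\frac{n}{10\tau}J^\top\Pi_\sigma Ua,\qquad u''=-k\xi'.
\]

\begin{lemma}\label{l:stable}
Every $K_\sigma$ is $(\kappa,\gamma)$-strongly stable, and $\nu\le6\kappa^3\tau$.
\end{lemma}

The proof is an explicit change of basis, given in Appendix~\ref{app}. The next lemma contains the main part of the lower bound.

\begin{lemma}\label{l:linear}
For one of the two variants, there are fixed disturbances with $\|w_t^a\|\le W/2$ and random linear functions $\ell_t$ with the following properties.
\begin{enumerate}
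\item[(i)] $\|\nabla\ell_t\|\le6$, and $\ell_t=0$ for $t<2/\gamma$.
\item[(ii)] If each $u_t$ is a function of $\ell_1,\dots,\ell_{t-1}$, then $\E\sum_t\ell_t(z_t)=0$.
\item[(iii)] $\E\min_\sigma\sum_t\ell_t(z_t^{K_\sigma})\le-cD\sqrt{\tau d(\tau)T}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We condition on the internal randomness of the algorithm, so that (ii) applies. If $L\ge GD$, take $c_t=L\ell_t/6$. The result then follows from Lemmas~\ref{l:stable} and~\ref{l:linear}.

If $L<GD$, we use the three scalar states to force large gradients. Let $t_0=\lceil2/\gamma\rceil$ and $h=k^3W/(8\gamma)=D/512$. For all inputs and all $t\ge t_0$,
\[
k\xi'_t=\frac{k^3W}{2\gamma}\big(1-(1-\gamma)^{t-2}\big)\ge2h .
\]
Let $\phi$ be the Huber function, equal to $s^2/2$ for $|s|\le h$ and to $h|s|-h^2/2$ otherwise. Set $c_t=0$ for $t<t_0$. For $t\ge t_0$ set
\[
c_t(z)=\frac G5\,\phi(\psi_t(z)),\qquad\psi_t(z)=\xi''\mathbf 1_{t>t_0}-u''\mathbf 1_{t<T}+\frac{\ell_t(z)}{5000}.
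\]
These costs are convex and smooth. Since $|\phi'(s)|\le|s|$ and $\|\nabla\psi_t\|^2\le3$, we have $\|\nabla c_t(z)\|\le\frac35G\|z\|$. This gives both Assumption~\ref{a:c} and the condition of \cite{abhks}.

Along any trajectory, the equation for $\xi''$ gives
\[
\sum_{t=t_0}^T\psi_t(z_t)=\sum_{t=t_0}^{T-1}k\xi'_t+\frac1{5000}\sum_{t=1}^T\ell_t(z_t).
\]
The first sum on the right does not depend on the inputs. For the learner we use $\phi(s)\ge hs-h^2/2$, which holds for all $s$.

Under $K_\sigma$ we have $\xi''_t=0$ and $-u''_t\ge2h$ for $t\ge t_0$, and $|\ell_t(z_t^{K_\sigma})|\le6\sqrt2D\le5000h$. So $\psi_t\ge h$ for $t_0\le t<T$, and there the bound on $\phi$ is an equality. In the last round $|\psi_T|\le h$, so the gap in that bound is at most $2h^2$. Therefore
\[
\E\,\Reg\ge\frac G5\left(\frac{h}{5000}\,cD\sqrt{\tau d(\tau)T}-2h^2\right).
\]
For large enough $C_0$ in \eqref{eq:T0}, this is at least $cGD^2\sqrt{\tau d(\tau)T}$.
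\end{proof}

\subsection{The Linear Costs}

\begin{proof}[Proof of Lemma~\ref{l:linear}]
\emph{Disturbances and test times.} Starting at round $1$, form $d'$ consecutive phases of length $\lfloor T/(2d')\rfloor$. In phase $j$ set $w_t^a=\frac W2U^{t+1}\varphi_j$, and after the last phase set $w^a_t=0$. A \emph{test time} is a multiple of $\tau$ whose position within its phase is at least $2/\gamma$. Let $j(s)$ be the phase of the test time $s$. By \eqref{eq:T0} we have $T\ge16d'/\gamma$, so each phase contains at least $T/(4d'\tau)$ test times.

\emph{Costs.} Draw an independent uniform sign $\varepsilon_s$ for each test time $s$. In what follows, sums over $s$ range over test times. Define
\[
\pi_t=\sum_{s\le t}\varepsilon_s\beta^{t-s}U^t\varphi_{j(s)},\qquad Z=\tau\sum_s\varepsilon_s\ip{U^s\varphi_{j(s)}}{q_s}.
\]
Then $\|\pi_t\|\le1/(1-\beta^\tau)\le3$. All test times are at most $T/2$, so \eqref{eq:T0} gives $\|\pi_T\|\le3\beta^{T/2}\le3e^{-\gamma T}\le3/(k\tau)$.

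By \eqref{eq:o}, for any vector $\varphi$ the following sum telescopes:
\[
\sum_{t=s}^{T-1}\beta^{t-s}\ip{U^t\varphi}{o_t}=\tau\ip{U^s\varphi}{q_s}-\tau\beta^{T-s}\ip{U^T\varphi}{q_T}.
\]
Hence, whatever the inputs,
\[
Z=\sum_{t<T}\ip{\pi_t}{o_t}+\tau\ip{\pi_T}{q_T}.
\]
In the state variant, take $\ell_t=\ip{\pi_t}{o}$ for $t<T$, and $\ell_T=\tau\ip{\pi_T}{q}$. The total cost is $Z$. In the input variant, take
\[
\ell_t=\ip{\pi_{t-1}}{b}-\ip{\pi_t}{u'}\quad(t<T),\qquad\ell_T=\ip{\pi_{T-1}}{b}+k\tau\ip{\pi_T}{q}.
\]
Since $b_{t+1}-u'_t=k\,o_t$, the total cost is $kZ$. Property (i) holds in both cases.

\emph{The learner.} The functions $\ell_t$ with $t<s$ do not involve $\varepsilon_s$. So the learner's $q_s$ is independent of $\varepsilon_s$, and $\E Z=0$. This is (ii).

\emph{The benchmark.} Under $K_\sigma$, the states $b,p,q$ are linear in $\Pi_\sigma$. So $q_t=\sum_j\sigma_jq_t^{(j)}$, where the superscript $(j)$ refers to the trajectory with $\Pi_j$ in place of $\Pi_\sigma$.

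Fix $j$. We have $\Pi_ja_t=\alpha_tU^t\varphi_j$ with $\alpha_t\ge0$, and we put $\alpha_0=0$. Within phase $j$, $\alpha_t\ge W/(4\gamma)$ from position $1/\gamma+1$ on. The scalars $\hat p_t=\ip{U^t\varphi_j}{p^{(j)}_t}$ and $\hat q_t=\ip{U^t\varphi_j}{q^{(j)}_t}$ obey
\[
\hat p_{t+1}=\beta\Big(\hat p_t+\frac{k^2n}{10\tau}\,\alpha_{t-1}\|J^\top U^t\varphi_j\|^2\Big),\qquad\hat q_{t+1}=\beta\Big(\hat q_t+\frac{\hat p_t}{8\tau}\Big).
\]
All terms are nonnegative, and $\beta^\tau\ge1/2$. By \eqref{eq:cycle}, the sum of $\|J^\top U^t\varphi_j\|^2$ over $\tau$ consecutive rounds is at least $\lfloor\tau/n\rfloor\ge\tau/(2n)$. So within phase $j$,
\[
\hat p_t\ge\frac{k^2W}{160\gamma}\ \text{ from position }\tfrac1\gamma+2+\tau,\qquad\hat q_t\ge\frac{k^2W}{2560\gamma}\ \text{ from position }\tfrac1\gamma+2+2\tau .
\]
The last position is at most $2/\gamma$, so the bound on $\hat q$ holds at every test time of phase $j$.

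Now apply Khintchine's inequality, $\E|\sum_s\varepsilon_s\lambda_s|\ge(\frac12\sum_s\lambda_s^2)^{1/2}$. In the $j$th sum of squares, keep only the test times of phase $j$. This gives
\[
\E\min_\sigma Z=-\tau\sum_{j=1}^{d'}\E\Big|\sum_s\varepsilon_s\ip{U^s\varphi_{j(s)}}{q_s^{(j)}}\Big|\le-c\,\tau d'\sqrt{\frac{T}{d'\tau}}\,\frac{k^2W}{\gamma}\le-c\,\frac{k^2W}{\gamma}\sqrt{\tau mnT}.
\]
So the left side of (iii) is at most $-cD\sqrt{\tau\min\{d_x,d_u\}T}$ in the input variant. It is at most $-cD\kappa^{-1}\sqrt{\tau\min\{d_x,\tau d_u\}T}$ in the state variant. The better of the two gives (iii).
\end{proof}

\section{Conclusion}
Gradient descent over disturbance-action policies is minimax optimal once its baseline and its geometry are taken from a weighted Riccati equation. The dynamics cost a factor $\sqrt\mu$, and the state dimension matters only up to $\mu d_u$.

Some cases are not settled here. The lower bound does not cover the smallest parameter values or horizons below \eqref{eq:T0}. The exponent of $\kappa$ is attained by systems with $\|A\|$ of order $\kappa^2$, and it may be smaller when $\|A\|$ or the recovery cost is bounded separately.

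\appendix
\section{Proof of Lemma~\ref{l:stable}}\label{app}

\begin{proof}
We have $\|K_\sigma\|\le2k+1\le\kappa$. We turn the undisturbed closed loop into a contraction by three changes of basis. The \emph{size} of a change of basis is the larger of its norm and the norm of its inverse.

\emph{Scaling.} Multiply $a,b,\xi$ by $k$, and divide $p,q,\xi'$ by $k$. This has size $k$, and the closed loop becomes
\[
a^+=(1-\gamma)Ua,\qquad b^+=\frac n{10\tau}J^\top\Pi_\sigma Ua,\qquad p^+=\beta U(p+Jb),\qquad q^+=\beta U\Big(q+\frac p{8\tau}\Big),
\]
together with $(\xi,\xi',\xi'')^+=((1-\gamma)\xi,\xi,0)$. In this scalar block, replace $\xi'$ by $\xi'-\xi/(1-\gamma)$. That change has size at most $4$ and makes the block $\operatorname{diag}(1-\gamma,0,0)$. It remains to treat $(a,b,p,q)$.

\emph{Decoupling $a$.} Let $\vartheta=\beta/(1-\gamma)$. Then $1-\vartheta\ge1/(2\tau)-\gamma\ge1/(4\tau)$. Since $n\le\tau$, we also have $1-\vartheta^n\ge1-e^{-n/(4\tau)}\ge n/(5\tau)$. Define
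\[
X_b=\frac{n\,J^\top\Pi_\sigma}{10\tau(1-\gamma)},\qquad X_p=\sum_{i\ge1}\vartheta^iU^iJX_bU^{-i},\qquad X_q=\frac1{8\tau}\sum_{i\ge1}\vartheta^iU^iX_pU^{-i}.
\]
These satisfy
\[
(1-\gamma)X_pU=\beta U(X_p+JX_b),\qquad(1-\gamma)X_qU=\beta U\Big(X_q+\frac{X_p}{8\tau}\Big).
\]
Clearly $\|X_b\|\le2/15$. Because $\Pi_\sigma$ commutes with $U$, \eqref{eq:cycle} gives
\[
\|X_p\|\le\frac{n}{10\tau(1-\gamma)}\Big\|\sum_{i\ge1}\vartheta^iU^iJJ^\top U^{-i}\Big\|\le\frac{n}{10\tau(1-\gamma)(1-\vartheta^n)}\le\frac23 .
\]
Hence $\|X_q\|\le1/3$, and the stack of the three matrices has norm at most $1$. Replace $(b,p,q)$ by $(b-X_ba,\,p-X_pa,\,q-X_qa)$. This has size at most $2$. The equation for $b$ becomes $b^+=0$, and the other equations are unchanged.

\emph{Decoupling $b$ from $p$.} Replace $p$ by $p+Jb$, which has size at most $2$. The closed loop is now
\[
a^+=(1-\gamma)Ua,\qquad b^+=0,\qquad p^+=\beta Up,\qquad q^+=\beta Uq+\frac{\beta}{8\tau}U(p-Jb).
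\]
The $(b,p,q)$ block has norm at most $\beta+\sqrt2/(8\tau)\le1-1/(4\tau)\le1-\gamma$. The combined change of basis has size at most $4k=\kappa$, so $K_\sigma$ is $(\kappa,\gamma)$-strongly stable.

Finally, a reachable state $x$ has $a=0$ and $\xi=\xi'=0$, in the old coordinates and in the new ones. The free trajectory from $x$ under $K_\sigma$ therefore satisfies $\|z_i\|\le\sqrt2\kappa^3(1-1/(4\tau))^{i-1}\|x\|$. Summing over $i$ gives $\nu\le6\kappa^3\tau$.
\end{proof}

\end{document}
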